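# The Price of Collisions at the Optimum of the Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer bounds for contrastive learning with $N$ latent classes and $k$ negatives contain a collision factor of order $e^{k/N}$. Later work suggested that this factor comes from loose analysis or restricted function classes. We ask what collisions cost when the logistic (InfoNCE) loss is minimized exactly, over all representations, and the classes overlap slightly, with Bayes error $\varepsilon$. With up to $\kappa N\ln(1/\varepsilon)$ negatives, the worst-case one-shot accuracy of a minimizer tends to exactly $\min\{1,1/\kappa\}$ as $\varepsilon\to0$. The best linear classifier has the same threshold at $\kappa=1$, and the same limiting accuracy for every $\kappa>2$. Adding negatives can therefore take the global optimum from almost perfect to almost useless. Our examples have exponentially many classes, and we show that this is necessary.

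## 1 Introduction

Noise contrastive estimation (NCE) trains an embedding to score a positive example above $k$ random negatives. When the data come from $N$ equally likely latent classes, some negative shares the anchor's class with probability
$$\tau_k=1-(1-1/N)^k.$$
Ash et al. (2022) bound the downstream loss by the NCE loss less $\tau_k$, with a multiplier of order $\lceil N\log N/k\rceil/(1-\tau_k)$. The numerator charges for poor coverage of the classes, and the denominator charges for collisions.

The denominator has been disputed. Other transfer bounds avoid it (Nozawa and Sato, 2021; Bao et al., 2022). Moreover, for equally likely classes with disjoint supports, the optimal unit-norm representation is the same for every $k$ (Awasthi et al., 2022). It is tempting to conclude that collisions are harmless for a sufficiently expressive model.

Classes are rarely exactly disjoint, however. We therefore ask: *if the Bayes error is $\varepsilon$, how many negatives can the optimal representation tolerate, and how much accuracy can it lose beyond that point?*

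**Our contributions.** The optimum is safe as long as the probability of avoiding a collision, $1-\tau_k$, is much larger than $\varepsilon$. Beyond that point, its worst-case accuracy decays like $N\ln(1/\varepsilon)/k$. We prove a transfer bound with this behavior and match it by showing that a broad family of geometries can occur at the global optimum. The match includes the leading constant for one-shot classification at every $\kappa$, and for the best linear classifier outside the range $1<\kappa\le2$. Within that range, we determine the linear error up to a factor of $3/2$.

**Related work.** We use the framework of Saunshi et al. (2019). Both they and Ash et al. exhibit harm from collisions using a function class with two members. Awasthi et al. point out that such examples do not concern the unrestricted optimum, and they analyze that optimum for disjoint classes. Our results show that its insensitivity to $k$ does not survive a small overlap, uniformly in $N$. The bounds of Bao et al. and Wang et al. (2026) control downstream performance through the value of the NCE loss. They are consistent with our examples, for the reason given after Proposition 4.

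Over arbitrary score functions, contrastive learning recovers a log density ratio (Ma and Collins, 2018; Li et al., 2026). That ratio need not be an inner product of a shared encoder, which is why $k$ can matter here. HaoChen et al. (2021) give linear-probe guarantees for a different, spectral loss. Saunshi et al. (2022) show failures for augmentations that do not overlap, whereas our positives are independent draws from the true class.

Our transfer proof compares a representation with a small modification of itself, an idea also used by Parulekar et al. (2023) and Błasiok et al. (2023). Our examples use a standard semidefinite optimality certificate and the counting step of Katona's (1972) circle method.

## 2 Setup and Algorithm

**Notation.** A *model* consists of distributions $\mathcal D_1,\dots,\mathcal D_N$ on a space $\mathcal X$, with $N\ge2$ equally likely classes. The marginal is $p=\frac1N\sum_c\mathcal D_c$. The *Bayes error* is the least error of any predictor of $c$ from $x\sim\mathcal D_c$. A representation is a bounded measurable map $f:\mathcal X\to\mathbb R^d$, for any finite $d$. Its scores are $s(x,y)=f(x)^\top f(y)$.

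**NCE data.** We draw a uniform class $c$, independent points $x,x^+\sim\mathcal D_c$, and independent negatives $x_1^-,\dots,x_k^-\sim p$. The positive and the negatives together are the *candidates*.

**NCE algorithm.** We study the population logistic loss
$$\mathcal L(f)=\mathbb E\ln\Big(1+\sum_{i=1}^k e^{s(x,x_i^-)-s(x,x^+)}\Big).$$
The excess loss is $\Delta(f)=\mathcal L(f)-\inf_g\mathcal L(g)$, where $g$ ranges over all representations. A *minimizer* is an $f$ with $\Delta(f)=0$.

**Downstream supervised learning task.** We measure accuracy on the $N$-way task, breaking ties by a fixed order.

- The *one-shot classifier* receives one independent labeled example $z_c\sim\mathcal D_c$ per class and predicts $\arg\max_c s(x,z_c)$. Its expected accuracy is $\mathrm{acc}_1(f)$.
- The supremum of the accuracies of affine classifiers on $f$ is $\mathrm{acc}_{\rm lin}(f)$.

Since the one-shot classifier is linear, $\mathrm{acc}_1(f)\le\mathrm{acc}_{\rm lin}(f)$.

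## 3 Theoretical Overview

Let $W_1(\kappa,\varepsilon)$ be the infimum of $\mathrm{acc}_1(f)$ over all models with Bayes error at most $\varepsilon$, all $k$ satisfying
$$1-\tau_k\ge\varepsilon^\kappa,$$
and all minimizers $f$. For large $N$, this constraint reads $k\le(1+o(1))\kappa N\ln(1/\varepsilon)$. Define $W_{\rm lin}$ in the same way. All proofs appear in the appendix.

**Theorem 1 (The price of collisions).** *For every $\kappa>0$,*
$$\lim_{\varepsilon\to0}W_1(\kappa,\varepsilon)=\min\{1,1/\kappa\}.$$
*The same limit holds for $W_{\rm lin}$ when $\kappa\le1$ or $\kappa>2$. For $1<\kappa\le2$ and every integer $m>\kappa/(\kappa-1)$,*
$$\frac1\kappa\le\liminf_{\varepsilon\to0}W_{\rm lin}(\kappa,\varepsilon)\le\limsup_{\varepsilon\to0}W_{\rm lin}(\kappa,\varepsilon)\le1-\frac1m.$$

In particular, the threshold $\kappa=1$ is sharp even with unlimited downstream labels. The guarantees in Theorem 1 come from the following bound.

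**Theorem 2 (Transfer near the optimum).** *If the Bayes error is at most $\varepsilon$, then for every $k\ge1$, every $f$ and every $\theta\in(0,1]$,*
$$\mathrm{acc}_1(f)\ \ge\ \theta-\frac{45\varepsilon+10\Delta(f)/\tau_k}{(1-\tau_k)^\theta}.$$

**Remark (Choosing $k$).** At $\theta=1$, the denominator is the collision factor of Ash et al. The coverage factor $1/\tau_k\le1+N/k$ multiplies only the excess loss. Raising $k$ toward $N$ thus improves the tolerance to imperfect training. Raising it past $N\ln(1/\varepsilon)$ can damage the optimum itself.

### An example exhibiting the cost of collisions

A *configuration* is a finite set $T$ of distinct unit vectors, partitioned into *cells*, together with a transitive group of permutations that preserves inner products and the partition. Two of its parameters matter.

- It has *purity* $\theta$ if, for every $t\in T$, at least a $\theta$ fraction of the cell of $t$ has strictly larger inner product with $t$ than every point outside that cell. We call these points the *neighbors* of $t$. They include $t$ itself.
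- Its *capacity* $\mathrm{cap}(T)$ is the largest fraction of points that can lie in their own cell's region, when the cells are assigned disjoint convex regions.

For example, the $S$ cells $\{e_\sigma,-e_\sigma\}$ have purity $1/2$. Their capacity is at most $1/2+1/(2S)$, because only one region can contain the origin.

**Theorem 3 (Every configuration occurs at an optimum).** *Let $T$ have $S\ge8$ cells and purity $\theta$, and let $\kappa>1/\theta$. For all sufficiently small $\varepsilon$, take any prime $n\ge\exp(\varepsilon^{-5})$, put $N=Sn^2$, and take any $k\ge\kappa N\ln(1/\varepsilon)$. There is a model on $\mathbb F_n^2\times T$, with a class $(u,\sigma)$ for each $u\in\mathbb F_n^2$ and each cell $\sigma$, such that:*

1. *$\mathcal D_{u,\sigma}$ is a mixture that gives weight $1-\varepsilon$ to the uniform distribution on $\{u\}\times\sigma$. In particular, the Bayes error is at most $\varepsilon$.*
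2. *A minimizer exists, and every minimizer satisfies $f(u,t)^\top f(u,t')=\alpha+\beta\,t^\top t'$ for all $u,t,t'$, with constants $\alpha$ and $\beta>0$.*

The mechanism is as follows. Once $k$ exceeds $N\ln(1/\varepsilon)/\theta$, the negatives miss all the neighbors of the anchor with probability less than $\varepsilon$. A colliding neighbor then outweighs the competing cells in the softmax, even when those cells are closer to the anchor than most of its own class. The positive still lands in a competing cell with probability of order $\varepsilon$. Separating the cells therefore costs more than it gains.

Collisions are the cause of this failure. If negatives are drawn only from the other classes, as in the ablation of Ash et al., every minimizer has error $O(\varepsilon(1+k/N))$ (Appendix B.1). At $k=\kappa N\ln(1/\varepsilon)$, this tends to zero for every $\kappa$.

The minimizers in Theorem 3 have constant norm, so they are also optimal among normalized embeddings with a learned temperature. Finally, an exponentially large number of classes cannot be avoided.

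**Proposition 4 (Failure requires many classes).** *If the Bayes error is at most $\varepsilon\in(0,1)$, then*
$$1-\mathrm{acc}_{\rm lin}(f)\le\frac{12\varepsilon\ln(eN/\varepsilon)+4\Delta(f)}{\tau_k}.$$

For $k\ge N$, constant linear error at a minimizer thus requires $\ln N=\Omega(1/\varepsilon)$. In that regime, an overlap of $\varepsilon$ can add a constant or more to the optimal loss, and bounds based on the loss value become uninformative.

## 4 Discussion

The collision factor $1/(1-\tau_k)$ marks a real limit of InfoNCE, even without restrictions on architecture, data or optimization. Our conclusions are worst-case statements. The models in Theorem 3 depend on $k$, and we make no empirical claims. Two questions remain.

**The intermediate range.** Does $W_{\rm lin}$ tend to $1/\kappa$ for $1<\kappa\le2$? By Theorem 3, it suffices to find configurations whose purity and capacity both approximate any given number above $1/2$.

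**The number of classes.** Failure needs $\ln N=\Omega(\varepsilon^{-1})$, while our construction uses $\ln N$ of order $\varepsilon^{-5}$. We have not optimized the latter exponent.

# Appendix

Appendix A collects two lemmas. Appendix B proves the guarantees, Appendix C proves Theorem 3, and Appendix D completes the proof of Theorem 1.

## A Useful Facts

Write $n_A$ for the number of negatives in an event $A$. Let $y^*$ be a candidate chosen with probability proportional to $e^{s(x,\cdot)}$.

**Lemma 5.** *For disjoint events $A,B$ with probabilities $p_A>0$ and $p_B$,*
$$\mathbb E\frac1{1+n_A}\le\frac1{(k+1)p_A},\qquad \mathbb E\frac{n_B}{1+n_A}\le\frac{p_B}{p_A}.$$

*Proof.* The first expectation equals $(1-(1-p_A)^{k+1})/((k+1)p_A)$. The second equals $kp_B$ times the first with $k-1$ negatives. ∎

**Lemma 6.** *Fix $x$. Suppose $A,B$ are disjoint, $s(x,\cdot)\ge\alpha$ on $A$, and $s(x,\cdot)\le\beta$ on $B$. Then*
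$$\Pr[y^*\in B\mid x]\le(1-p(A))^k+2e^{\beta-\alpha}\,\frac{1/k+p(B)}{p(A)}.$$

*Proof.* When $n_A\ge1$, the softmax weight of $B$ is at most
$$e^{\beta-\alpha}\frac{1+n_B}{n_A}\le2e^{\beta-\alpha}\frac{1+n_B}{1+n_A}.$$
Apply Lemma 5. ∎

## B Proofs of the Guarantees

Fix a classifier $\phi$ with error at most $\varepsilon$. Put $\Omega_c=\phi^{-1}(c)$ and $b_c=\sum_{c'\ne c}\mathcal D_{c'}(\Omega_c)$. Then $\frac1N\sum_cb_c\le\varepsilon$ and $\Pr[\phi(x)\ne\phi(x^+)]\le2\varepsilon$.

### B.1 Proof of Theorem 2

Call $c$ *good* if $b_c\le1$. All but an $\varepsilon$ fraction of the classes are good, and a good class has $p(\Omega_c)\le2/N$.

Form $f'$ by appending to $f$ the indicators of the good regions. For an anchor in a good region $\Omega_c$, this adds $1$ to the score of every candidate in $\Omega_c$. Other anchors are unaffected. There are two cases.

*Case 1: $x^+\notin\Omega_c$.* The loss rises by at most $1$, and only if some negative lies in $\Omega_c$. That event has probability at most $1-(1-2/N)^k\le2\tau_k$. The total expected increase is therefore at most $4\varepsilon\tau_k$.

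*Case 2: $x^+\in\Omega_c$.* Let $\pi$ be the softmax weight, under $f$, of the candidates outside $\Omega_c$. The loss changes by
$$\ln\big(1-(1-1/e)\pi\big)\le-(1-1/e)\pi.$$
Define
$$A=\{y\in\Omega_c:s(x,y)>s(x,x^+)\},\qquad B=\{y\notin\Omega_c:s(x,y)\ge s(x,x^+)\},$$
and $C=\Omega_c\setminus A$.

Suppose $p(A)\le\theta/N$. By Bernoulli's inequality, $n_A=0$ with probability at least $(1-\theta/N)^k\ge(1-\tau_k)^\theta$. On that event, $\pi\ge n_B/(1+n_B+n_C)$. Put $z=p(B)+p(C)$. If $p(B)>0$, conditioning on $n_B+n_C$ gives
$$\mathbb E[\pi\mid x,x^+,n_A=0]\ge\frac{p(B)}{2z}\big(1-(1-z)^k\big)\ge\frac{\tau_k}6\min\{1,Np(B)\}.$$
To check the last step, first suppose $p(B)\le1/N$. Then $z\le3/N$, and concavity gives $(1-(1-z)^k)/z\ge N\tau_k/3$. Otherwise, $p(B)/z\ge1/3$ and $1-(1-z)^k\ge\tau_k$.

Let $Z$ be the expectation of $\min\{1,Np(B)\}$ times the indicator that $x,x^+$ lie in the same good region and $p(A)\le\theta/N$. Since $(1-1/e)/6>1/10$, the two cases give
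$$\Delta(f)\ge\mathcal L(f)-\mathcal L(f')\ge\tfrac1{10}\tau_k(1-\tau_k)^\theta Z-4\varepsilon\tau_k.\tag{1}$$

Now let $c$ be the true class of a test point $x$, and let its labeled example $z_c$ play the role of $x^+$. Each of these four events has probability at most $\varepsilon$:

- $c$ is not good;
- $x\notin\Omega_c$;
- $z_c\notin\Omega_c$;
- some other labeled example lies in $\Omega_c$.

Next, $Np(A)\le b_c+\mathcal D_c\{y:s(x,y)>s(x,z_c)\}$. Given $x$ and $c$, the last term is stochastically dominated by a uniform variable on $[0,1]$. Hence $\Pr[p(A)>\theta/N]\le1-\theta+\varepsilon$.

Outside these five events, a mistake requires another labeled example to lie in $B$. This has conditional probability at most $\min\{1,Np(B)\}$. The error is therefore at most $1-\theta+5\varepsilon+Z$, and (1) completes the proof. ∎

**Without collisions.** Suppose $N\ge3$ and the negatives are drawn from $\frac1{N-1}\sum_{c'\ne c}\mathcal D_{c'}$, where $c$ is the true class. Repeat the proof with this law in place of $p$ and with $N-1$ in place of $N$.

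Now $(N-1)p(A)\le b_c$, so the fifth event has probability at most $\varepsilon/\theta$ by Markov's inequality. Taking $\theta=\min\{1,(N-1)/k\}$ makes $(1-\tau_k)^\theta\ge1/4$. Every minimizer then has error $O(\varepsilon(1+k/N))$.

### B.2 Proof of Proposition 4

The first step is the standard Jensen argument, in essentially the form used by Wang et al. (2026). Let $I$ count the negatives whose class is the true class $c$. Replacing the candidates' embeddings by their class means can only lower the expected loss.

If the classifier whose rows are the class means errs on $(x,c)$, then some $c'\ne c$ scores at least as high as $c$. Let $J$ count the negatives of class $c'$. By symmetry between $I$ and $J$,
$$\mathbb E\ln\frac{1+I+J}{1+I}\ge\mathbb E\frac J{1+I+J}=\frac12\,\mathbb E\frac{I+J}{1+I+J}\ge\frac{\tau_k}4.$$
The error is thus at most $4(\mathcal L(f)-\mathbb E\ln(1+I))/\tau_k$.

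Now take $g(x)=\sqrt\lambda\,e_{\phi(x)}$ with $\lambda=\ln(N/\varepsilon)$. Its loss on an example is at most
$$\lambda\,\mathbf 1[\phi(x)\ne\phi(x^+)]+\ln(1+Y),\qquad Y=\sum_ie^{g(x)^\top g(x_i^-)-\lambda}\le k.$$

If $\phi(x)\ne c$, Lemma 5 and Jensen's inequality give $\mathbb E\ln\frac{1+Y}{1+I}\le\ln N$.

If $\phi(x)=c$, then $Y\le I+I'+ke^{-\lambda}$, where $I'$ counts the negatives of other classes that lie in $\Omega_c$. Lemma 5 and $\ln(1+z)\le z$ bound the same expectation by $b_c+\varepsilon$.

Altogether,
$$\mathcal L(g)-\mathbb E\ln(1+I)\le2\varepsilon\lambda+\varepsilon\ln N+2\varepsilon\le3\varepsilon\ln(eN/\varepsilon).$$
The claim follows from $\mathcal L(f)\le\mathcal L(g)+\Delta(f)$. ∎

## C Proof of Theorem 3

We specify the desired representation up to scale. We then tune the scale and the noise so that it is stationary, and verify that it is globally optimal.

Put $L=|T|\ge8$ and $\eta=\varepsilon/5$, and let $\Gamma$ be the group of $T$. Asymptotic notation refers to $\varepsilon\to0$. It may depend on $T$, $\theta$ and $\kappa$, but is uniform in all other parameters. Inner products of functions use uniform probability measures.

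### C.1 The construction

By transitivity, centering and renormalizing $T$ changes its inner products by an increasing affine map. We may therefore assume that $\sum_{t\in T}t=0$.

Let $\omega$ be $\sqrt L$ times the positive semidefinite square root of the Gram matrix of $T$. It is $\Gamma$-invariant, has zero row and column sums, and satisfies
$$\frac1L\sum_{j\in T}\omega(t,j)\,\omega(t',j)=t^\top t'.$$

On $U=\mathbb F_n^2$, choose pairwise linearly independent linear forms $u\mapsto u_j$, indexed by $j\in T$. Any two of them determine $u$. Points $(u,t)$ and $(u',t')$ of $\mathcal X=U\times T$ therefore stand in exactly one of the following *relations*:

- *near*, if $u=u'$;
- *$j$-aligned*, if $u\ne u'$ and $u_j=u'_j$;
- *far*, if $u_j\ne u'_j$ for all $j$.

Relative to a fixed point, the near points have uniform mass $n^{-2}$, the aligned points have mass at most $L/n$, and the far points have mass at least $1/2$.

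**The model.** Let $\mathcal V$ be the compact convex set of $\Gamma$-invariant functions $v:T\times T\to[-\eta,\eta]$ with mean zero. By transitivity, every row and column of such a $v$ has mean zero. Given $v\in\mathcal V$, a draw from $\mathcal D_{u,\sigma}$ is:

- uniform on $\{u\}\times\sigma$, with probability $1-5\eta$;
- uniform on $\{u\}\times T$, with probability $4\eta$;
- uniform on $\{u':u'_j=u_j\}\times\{t\}$, with probability $(\eta+v(t,j))/L^2$, for each pair $(t,j)$.

The marginal $p$ is uniform, and part 1 of the theorem holds.

**The representation.** For $a\in\mathbb F_n$, let $\xi_a=e_a-\frac1n\mathbf 1\in\mathbb R^n$. For $H\in[\ln n,3\ln n]$, set
$$f_H(u,t)=\sqrt{H/L}\ \bigoplus_{j\in T}a_j(t)\,\xi_{u_j},\qquad a_j(t)=1+\eta^2\omega(t,j).$$
Its scores are $\frac HL\sum_ja_j(t)a_j(t')\big(\mathbf 1[u_j=u'_j]-1/n\big)$. Near pairs thus have score
$$H(1-1/n)(1+\eta^4\,t^\top t').\tag{2}$$
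For small $\varepsilon$, aligned pairs have score at most $\frac{4H}{3L}\le\frac12\ln n$, and far pairs have score in $[-1,0]$.

### C.2 The gradient and its symmetry

Let $P(x,y)=\Pr[x^+=y\mid x]$ and $Q(x,y)=\Pr[y^*=y\mid x]$, where $y^*$ is chosen under $f_H$. Put
$$G=\tfrac12(Q+Q^\top)-P.$$
The loss is convex in the score matrix. Its derivative in the direction $h(x)h(y)$ is
$$\mathbb E\,h(x)h(y^*)-\mathbb E\,h(x)h(x^+)=\langle h,Gh\rangle.$$
Every score matrix is a sum of such rank-one terms. Hence **$f_H$ is a minimizer if $G$ annihilates its coordinates and $G\succeq0$.**

Call a matrix on $\mathcal X$ *regular* if its entries depend only on $t$, $t'$ and the relation, and are unchanged when $\Gamma$ acts simultaneously on $t$, $t'$ and the alignment index $j$. By transitivity, all row and column sums of a regular matrix are equal.

Let $\Pi_j$ be conditional expectation given $u_j$ on $\mathbb R^U$. Let $R$ map a function $h$ to its class means, $Rh(u,\sigma)=\mathbb E_{\mathcal D_{u,\sigma}}h$. Then $P=R^*R$. Since $\Pi_j^2=\Pi_j$, and $\Pi_j\Pi_{j'}$ is full averaging for $j\ne j'$, the matrix $P$ is regular.

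The score matrix is regular too, so the laws of the positive and negative scores do not depend on $x$. Given that a candidate equals $y$, its expected softmax weight then depends only on $s(x,y)$ and on whether it is the positive. Thus $Q$ is regular. In particular, $y^*$ is uniform and $G\mathbf 1=0$.

Decompose $\mathbb R^U$ orthogonally into the constants, the spaces $V_j$ of mean-zero functions of $u_j$, and the remainder $V_0$. Summation over $j$-aligned elements of $U$ is the operator $n\Pi_j-I$, which is scalar on each of these spaces. Summation over far elements is therefore scalar on each as well. Its eigenvalue is $L-1-n$ on $V_j$ and $L-1$ on $V_0$.

It follows that $G$ preserves the tensor product of each of these spaces with $\mathbb R^T$. On $V_j\otimes\mathbb R^T$, it acts as $I\otimes G_j$ for a symmetric operator $G_j$.

### C.3 Where the softmax lands

Let $q$ be the probability that $y^*$ is not near $x$. We apply Lemma 6 five times. We use $k\ge n^2$ and
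$$(1-\theta/N)^k\le\varepsilon^{\kappa\theta}=o(\eta).$$
The neighbors of $x=(u,t)$ are the points $(u,t')$ for which $t'$ is a neighbor of $t$. Their mass is at least $\theta/N$.

| Range of $H$ | $B$ | $A$ | Bound on $\Pr[y^*\in B\mid x]$ |
|---|---|---|---|
| all | aligned points | far points | $O(n^{-1/2})$ |
| $H=\ln n$ | near points | far points | $O(n^{-1/2})$ |
| $H=3\ln n$ | far points | neighbors | $o(\eta)$ |
| all | near points in other cells | neighbors | $o(\eta)$ |
| all | near points other than $x$ | $\{x\}$ | $o(1)$ |

In the second row, near scores are at most $\frac32\ln n$. In the third, they are at least $\frac52\ln n$. In the last two rows, (2) gives a score gap of $\Omega(\eta^4\ln n)=\Omega(1/\varepsilon)$. The last row also uses $(1-p(x))^k\le\varepsilon^{\kappa S/L}$.

Consequently,
$$q=1-o(1)\ \text{ at }H=\ln n,\qquad q=o(\eta)\ \text{ at }H=3\ln n.\tag{3}$$

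The aligned part of $Q$ has operator norm $O(n^{-1/2})$, since its row and column sums are of that order. Each $u$ has $\Theta(n^2)$ far elements, so by the eigenvalues in C.2 the far part has norm $O(1/n)$ on $V_j\otimes\mathbb R^T$ and on $V_0\otimes\mathbb R^T$. On these spaces, therefore,
$$Q=Q_{\rm near}+O(\eta^2)\tag{4}$$
in operator norm. All row and column sums of $Q_{\rm near}$ equal $1-q$.

### C.4 Stationarity

Define $F(t,j)=(G_ja_j)(t)$. This function is $\Gamma$-invariant and depends continuously on $(H,v)$. If $F=0$, then $G$ annihilates every coordinate of $f_H$.

Let $C$ denote averaging within cells, and write $v_j=v(\cdot,j)$. On $V_j\otimes\mathbb R^T$, the map $R$ acts through
$$R_jg=(1-5\eta)\,Cg+\big\langle4\eta+(\eta+v_j)/L,\ g\big\rangle\,\mathbf 1.$$
Thus $R_j\mathbf 1=1-\eta+\eta/L$ and $R_j^*\mathbf 1=1-\eta+\eta/L+v_j/L$. Using $a_j=1+O(\eta^2)$ and (4), we obtain
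$$F=2\eta(1-1/L)-q-v/L+O(\eta^2).\tag{5}$$

Let $\bar F$ be the mean of $F$, and consider the continuous map
$$(H,v)\ \longmapsto\ \big(\operatorname{clip}(H-\bar F),\ \ v+L(F-\bar F)\big),$$
where $\operatorname{clip}$ projects onto $[\ln n,3\ln n]$. The second component is invariant and has mean zero. By (5) it is $O(\eta^2)$, so it lies in $\mathcal V$.

Brouwer's theorem gives a fixed point, and there $F=\bar F$. By (3) and (5), $\bar F<0$ at $H=\ln n$ and $\bar F>0$ at $H=3\ln n$. Neither endpoint can be fixed, so $H$ is interior and $\bar F=0$.

We use this $(H,v)$ from now on. It satisfies $F=0$, and averaging (5) gives
$$q=2\eta(1-1/L)+O(\eta^2).\tag{6}$$

### C.5 Positivity

First suppose that $h$ has mean zero on every set $\{u\}\times T$. Write $h=h_1+h_2$, where $h_1$ is the average of $h$ on each set $\{u\}\times\sigma$.

By (6) and the table, $y^*$ leaves the anchor's set $\{u\}\times\sigma$ with probability at most $2\eta$, and $y^*\ne x$ with probability $o(1)$. The restrictions of $Q$ to these two events are regular, so $x$ and $y^*$ are each uniform conditional on either event. Applying $(a+b)^2\le2a^2+2b^2$ twice gives
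$$\langle h,Qh\rangle=\|h\|^2-\tfrac12\mathbb E\big(h(x)-h(y^*)\big)^2\ge(1-8\eta)\|h_1\|^2+(1-o(1))\|h_2\|^2.$$

On the other hand, $Rh$ equals $(1-5\eta)h_1$ plus a function of $u$ alone with norm at most $2\eta\|h\|$. These two terms are orthogonal, so
$$\langle h,Ph\rangle\le(1-5\eta)^2\|h_1\|^2+4\eta^2\|h\|^2.$$
For small $\eta$, it follows that
$$\langle h,Gh\rangle\ge\eta\|h\|^2.\tag{7}$$

We now check each block of $G$.

*Functions of $t$ alone.* Such a function is a constant plus a function covered by (7), and $G\mathbf 1=0$.

*The block $V_j\otimes\mathbb R^T$.* Since $a_j$ has mean $1$, every $g\in\mathbb R^T$ is a multiple of $a_j$ plus a mean-zero function. Hence $G_ja_j=0$ and (7) give $G_j\succeq0$.

*The block $V_0\otimes\mathbb R^T$.* Write $h=h_0+h'$, where $h_0$ depends only on $u$ and $h'$ is covered by (7). Every $\Pi_j$ vanishes on $V_0$, so $Rh=(1-\eta)h_0+(1-5\eta)Ch'$. Neither $P$ nor $Q_{\rm near}$ has cross terms between $h_0$ and $h'$. By (4), (6) and (7),
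$$\begin{aligned}\langle h,Gh\rangle&\ge\big(1-q-(1-\eta)^2\big)\|h_0\|^2+\eta\|h'\|^2-O(\eta^2)\|h\|^2\\&\ge\frac{2\eta}L\|h_0\|^2+\eta\|h'\|^2-O(\eta^2)\|h\|^2\ \ge\ 0.\end{aligned}$$

Thus $G\succeq0$, and $f_H$ is a minimizer.

### C.6 Uniqueness

The function $z\mapsto\ln(1+\sum_ie^{z_i})$ is strictly convex, and the score matrices form a convex set. Any two minimizers therefore have the same score differences on every NCE example of positive probability.

Take $x^+=x$ and $x_1^-=y$. The difference $D$ of the two score matrices then satisfies $D(x,y)=D(x,x)$ for all $x,y$. Since $D$ is symmetric, it is constant. Part 2 of the theorem now follows from (2). ∎

## D Calculations for Theorem 1

For any $\theta<\min\{1,1/\kappa\}$, Theorem 2 gives
$$W_{\rm lin}\ge W_1\ge\theta-45\varepsilon^{1-\kappa\theta}\longrightarrow\theta.$$
This proves all the lower bounds and settles the case $\kappa\le1$.

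For $\kappa>1$, take a configuration with at least $8$ cells and purity $\theta>1/\kappa$. Apply Theorem 3 with some $\kappa'\in(1/\theta,\kappa)$ and $k=\lceil\kappa'N\ln(1/\varepsilon)\rceil$. Then $1-\tau_k=\varepsilon^{\kappa'+o(1)}\ge\varepsilon^\kappa$, so this instance is admissible.

A minimizer scales all distances in $\{u\}\times T$ by a common factor, so $t\mapsto f(u,t)$ extends to an affine map. The decision regions of an affine classifier are disjoint and convex. Hence
$$\mathrm{acc}_{\rm lin}(f)\le\mathrm{cap}(T)+\varepsilon.\tag{8}$$
It remains to choose $T$.

**One-shot accuracy, $\kappa>1$.** Consider the circulant matrix on $\mathbb Z_M$ with diagonal $1$, entries $1/M$ at cyclic distances $1,\dots,d$, and entries $-1/M$ elsewhere. It is diagonally dominant, so it is the Gram matrix of $M$ distinct unit vectors.

Take $8$ mutually orthogonal copies as the cells. The purity is $\theta=(2d+1)/M$, which can be chosen above $1/\kappa$ and arbitrarily close to it.

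With probability at least $1-3\varepsilon$, the test point, its class's labeled example, and the labeled example of one fixed other class with the same $u$ all come from their main mixture components. By part 2 of Theorem 3, the prediction is then wrong unless the first labeled example is a neighbor of the test point. So $\mathrm{acc}_1(f)\le\theta+3\varepsilon$.

**Linear accuracy, $\kappa>2$.** Choose an integer $m$ and an odd $\ell\le m$ so that $\theta=\ell/(2m)$ is above $1/\kappa$ and arbitrarily close to it. Let $\chi:\mathbb Z_{2m}\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,m-1\}$. For $r\in\mathbb Z_{2m}$ and $z\in\mathbb Z_K^m$, define
$$t(r,z)=\frac1{\sqrt m}\bigoplus_{i=0}^{m-1}\chi(r+i)\,e_{(z_i,\dots,z_{i+\ell-1})},$$
where the indices of $z$ are read modulo $m$. Each $z$ defines a cell.

Translations of $z$ preserve inner products. So does the map $(r,(z_i))\mapsto(r+1,(z_{i+1}))$, which rotates the blocks and negates one of them. Together these maps act transitively and preserve the partition.

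Two points of one cell at cyclic distance $d$ have opposite signs in exactly $d$ cyclically consecutive blocks. Their inner product is $1-2d/m$. Points of different cells are orthogonal in at least $\ell$ blocks, so their inner product is at most $1-\ell/m$. The $\ell$ points with $d<\ell/2$ are therefore neighbors, which gives purity $\theta$.

To bound the capacity, fix $r,r'$ at cyclic distance at least $\ell$. The midpoint of $t(r,z)$ and $t(r',z)$ vanishes on $\ell$ consecutive blocks, so it does not depend on one coordinate of $z$. The $K$ cells obtained by varying that coordinate share this midpoint, and only one convex region can contain it. Hence both points lie in their own region for at most a $1/K$ fraction of the cells.

By a union bound, in all but a $4m^2/K$ fraction of the cells, no two correctly placed points are at distance $\ell$ or more. Such a set has at most $\ell$ elements. Indeed, if it contains $r$, then all its elements lie within distance $\ell-1$ of $r$, and it contains at most one of $r+i$ and $r+i-\ell$ for each $1\le i<\ell$.

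Thus $\mathrm{cap}(T)\le\theta+4m^2/K$. Take $K$ large and apply (8).

**Linear accuracy, $1<\kappa\le2$.** Let $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_{m'}$ be the unit vertices of two centered regular simplices. For $\sigma=1,\dots,S$, let cell $\sigma$ consist of the vectors $e_\sigma\otimes\alpha_i\otimes\beta_j$. Permuting the three indices separately gives a transitive group.

Different cells are orthogonal. Within a cell, two points that differ in both $i$ and $j$ have positive inner product. The purity is thus at least $(1-1/m)(1-1/m')$. This exceeds $1/\kappa$ for large $m'$, because $m>\kappa/(\kappa-1)$.

For each $\sigma$ and $j$, the $m$ points obtained by varying $i$ average to the origin. At most one region contains the origin, so every other region misses at least a $1/m$ fraction of its cell. Hence $\mathrm{cap}(T)\le1-1/m+1/S$. Taking $S$ large in (8) completes the proof. ∎
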